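# A Sharp Lower Bound for Layer-wise Backpropagation in Neural Stochastic Differential Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Song, Peng and Dong showed that a high-order sample-wise backpropagation algorithm trains a neural stochastic differential equation with $N$ layers to first-order accuracy in $K\asymp N^3$ steps. We determine how far this count can be lowered. We consider scalar, smooth, strongly convex problems with a controlled, state-independent and uniformly elliptic diffusion. The schemes use one fresh path per step and a fixed stencil, and they see the label only through the first derivative of the loss. If $S_n$ is the interval of layers whose messages can reach layer $n$, then for $K\ge N^{3/2}$ the minimax mean square error has exact order $K^{-1}\sum_n|S_n|^{-1}+N^{-2}$. First-order accuracy therefore takes order $N^3$ steps for layer-wise schemes, $N^2\log N$ steps when arbitrary messages travel backward, and $N^2$ steps when they travel both ways. The worst case is over all square integrable inputs, and zero input suffices when the states are used only through the coefficients. We also show that an optimizer which learns the running cost only from the usual sample-wise gradients has worst-case mean square error at least of order $K^{-2/3}$.

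**Keywords:** Neural stochastic differential equation model; Stochastic gradient descent; Minimax lower bound.

## 1 Introduction

A neural stochastic differential equation (Neural SDE) is a residual network with Gaussian noise injected at every layer [2, 3]. The size of the noise is trained together with the drift, which allows the network to report its own uncertainty. Training can be posed as a stochastic optimal control problem, whose gradient is given by the solution $(Y,Z)$ of a backward stochastic differential equation (BSDE). Sample-wise backpropagation [4] replaces this solution by a recursion along one simulated path.

For a strongly convex cost, $N$ layers and $K$ training steps, Archibald, Bao, Cao and Sun [5] bounded the mean square error by $C(N/K+1/N)$. Sheng, Song, Peng and Dong [1] used a high-order BSDE scheme to obtain $C(N/K+1/N^2)$, so that $K\asymp N^3$ steps give first-order accuracy. They name the loss of information in the $Z$ term as an obstacle to better rates. Sun and Bao [6] reach $C(1/K+1/N^2)$ with $N$ paths per step, which again amounts to $N^3$ paths. Han and Xu [7] meet the same obstacle for fractional noise, and avoid it by batching or by rescaling the diffusion net.

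Many other ways to approximate $Z$ are available. With exact expectations, the Euler scheme is already of first order [8], and multistep schemes have higher order [9]. The variance can be reduced by control variates [10], by Malliavin weights over long time intervals [11, 12], or by propagating second derivatives [13]. These results do not say whether a better layer-wise formula could lower the cubic count. Limitations of local and perturbation-based learning rules are studied in [14, 15], and lower bounds under information constraints in [16, 17]. We know of no lower bound that accounts for the factor $N$ above.

In this paper, we show that the loss of information is real and measure it exactly. We work with scalar, smooth, strongly convex problems with elliptic, state-independent noise. Every step uses a fresh path, and the label is seen only through the first derivative of the loss. Let $S_n$ be the interval of layers whose messages can reach layer $n$. That layer may apply any rule to the states and noise of these layers, the noise of a fixed number of neighbouring layers, and the backpropagated signal. For $K\ge N^{3/2}$ we prove that the minimax mean square error has order

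$$\frac{\Lambda}{K}+\frac1{N^2},\qquad \Lambda:=\sum_{n=0}^{N-1}\frac1{|S_n|}.\tag{1}$$

| Messages besides the backpropagated signal | $\Lambda$ | Order of steps for error $O(1/N)$ |
|---|---|---|
| none (layer-wise schemes, including [1, 5]) | $N$ | $N^3$ |
| arbitrary, within each of $B$ blocks of layers | $B$ | $BN^2$ |
| arbitrary, from later to earlier layers | $1+\frac12+\dots+\frac1N$ | $N^2\log N$ |
| arbitrary, in both directions | $1$ | $N^2$ |

The main contribution is the lower bound. It rests on an example in which the law of the backpropagated signal depends neither on the unknown data parameter nor on the control. The input variance in this example grows with $K$. Zero input suffices for schemes that use the states only through the coefficients, as those of [1, 5] do. The matching upper bound uses the symmetry of the Hessian to transfer estimates of $Z$ between layers.

One could instead keep the gradient of [1] and change the optimizer, for instance by smoothing across layers. A second example shows that this does not lower the cubic count either, if the optimizer learns the running cost only from those gradients.

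Section 2 describes the problems, the class of schemes and the algorithm that attains (1). Section 3 analyses this algorithm. Section 4 constructs the two examples and proves the lower bounds.

## 2 Sample-wise backpropagation methods for Neural SDE

### 2.1 Neural SDE and stochastic optimal control

As in [1], the state, the control and the noise are scalar. We take the time horizon to be $1$. A *model* is a tuple $(\mathcal C,b,\sigma,r,\Phi)$. A *problem* is a model together with the law $\mu$ of an input–label pair $(X_0,\Gamma)$, which is independent of the Brownian motion $W$. Let $\mathcal K$ be the set of measurable deterministic controls $u:[0,1]\to\mathcal C$. The state and the cost are

$$\mathrm dx_t=b(x_t,u_t)\,\mathrm dt+\sigma(u_t)\,\mathrm dW_t,\quad x_0=X_0,\qquad J(u)=\mathbb E\Big[\int_0^1r(x_t,u_t)\,\mathrm dt+\Phi(x_1,\Gamma)\Big].$$

We fix a number $M\ge3$ and use the following notation:

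- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the inner product and norm of $L^2(0,1)$.
- $C$ is a constant depending only on $M$, and $c>0$ is an absolute constant. Both may change from line to line.
- $\mathrm{KL}$ is the Kullback–Leibler divergence and $\mathrm{TV}$ is the total variation distance.

**Assumption 1.**

(a) $\mathcal C$ is a compact interval of length at most $M$. Moreover $\sigma\in C^1(\mathcal C)$, $1/M\le\sigma\le M$ and $|\sigma_u|\le M$.

(b) The following functions are continuous and bounded by $M$: the drift $b$; the derivatives $\partial_x^ib,\ \partial_x^ir,\ \partial_x^i\Phi$ for $1\le i\le4$; and $\partial_x^ib_u,\ \partial_x^ir_u$ for $0\le i\le2$.

(c) $\mathbb EX_0^2<\infty$ and $\mathbb E|\Phi(X_0,\Gamma)|<\infty$.

(d) For all $u,v\in\mathcal K$,
$$\|\nabla J(u)-\nabla J(v)\|_2\le M\|u-v\|_2,\qquad\langle\nabla J(u)-\nabla J(v),u-v\rangle\ge M^{-1}\|u-v\|_2^2.$$

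(e) The minimizer $u^*$ of $J$ on $\mathcal K$ is $M$-Lipschitz in $t$.

These conditions are modelled on those of [1]. Here convexity is imposed on all of $\mathcal K$, and only the derivatives of $\Phi$ have to be bounded.

The first and second derivatives of the realized remaining cost with respect to the state at time $t$ solve

$$y_t=\Phi_x(x_1,\Gamma)+\int_t^1(b_xy_s+r_x)\,\mathrm ds,\qquad p_t=\Phi_{xx}(x_1,\Gamma)+\int_t^1(2b_xp_s+b_{xx}y_s+r_{xx})\,\mathrm ds,\tag{2}$$

with coefficients evaluated at $(x_s,u_s)$. By Gronwall's inequality, $y$ and $p$ are bounded by $C$ and are $C$-Lipschitz in $t$.

Given $(X_0,\Gamma)$ and $W$ up to time $t$, their conditional expectations are $\psi(t,x_t,\Gamma)$ and $\psi_x(t,x_t,\Gamma)$. Here $\psi$ is the $x$-derivative of the expected remaining cost, and $|\psi|+|\psi_x|\le C$. The adjoint BSDE has solution $(\psi,\sigma\psi_x)$. Hence the standard gradient formula [1, (10) and (19)] reads

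$$\nabla J(u)(t)=\mathbb E\big[b_u(x_t,u_t)y_t+(\sigma\sigma_u)(u_t)\,p_t+r_u(x_t,u_t)\big].\tag{3}$$

### 2.2 Temporal discretization and stochastic gradient descent

Let $h=1/N$, $t_n=nh$ and $\omega_n=W_{t_{n+1}}-W_{t_n}$. Let $\mathcal K_N\subset\mathcal K$ consist of the controls with a constant value $u_n$ on each $[t_n,t_{n+1})$, $0\le n<N$. We put $u_N:=u_{N-1}$. The forward and backward passes are

$$\begin{aligned}X_{n+1}&=X_n+hb(X_n,u_n)+\sigma(u_n)\omega_n,\\ Y_n&=Y_{n+1}+h\big[b_x(X_n,u_n)Y_{n+1}+r_x(X_n,u_n)\big],\qquad Y_N=\Phi_x(X_N,\Gamma).\end{aligned}\tag{4}$$

In formulas for layer $n$, coefficients without arguments are evaluated at $(X_n,u_n)$. The Euler sample-wise gradient is

$$g_n=b_uY_{n+1}+\sigma_uY_{n+1}\omega_n/h+r_u,\qquad0\le n<N.\tag{5}$$

The high-order gradient of [1] is

$$\tilde g_n=b_u\tilde Y_n+\frac2h\sigma_u\,(\tilde Y_{n+1}+hf_{n+1})\,\tilde\omega_n+r_u,\qquad0\le n<N,\tag{6}$$

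where $f_n=b_x\tilde Y_n+r_x$, $\tilde Y_N=Y_N$ and

$$\tilde Y_n=\tilde Y_{n+1}+\frac h2(f_n+f_{n+1}),\qquad\tilde\omega_n=\int_{t_n}^{t_{n+1}}\Big(2-\frac{3(t-t_n)}h\Big)\mathrm dW_t\sim\mathcal N(0,h).$$

Stochastic gradient descent draws a fresh sample at step $k$ and sets $u_n^{k+1}=\mathcal P_{\mathcal C}(u_n^k-\eta_kg_n^k)$, or the same with $\tilde g$. Here $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$.

### 2.3 Communication between layers

A *communication pattern* is a family $\mathcal S=(S_0,\dots,S_{N-1})$ of integer intervals in $\{0,\dots,N-1\}$ such that

$$n\in S_n,\qquad m\in S_n\ \Longrightarrow\ S_m\subset S_n.\tag{7}$$

The second condition says that messages can be passed on. Given an integer *stencil width* $L\ge0$, let $S_n^L$ be the set of layers at distance at most $L$ from $S_n$. In one pass, layer $n$ receives the *observation* $O_n$, which consists of:

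1. $u_m$, $X_m$ and $X_{m+1}$ for $m\in S_n$;
2. the paths $(W_t-W_{t_m})_{t_m\le t\le t_{m+1}}$ for $m\in S_n^L$;
3. $\Phi_x(X_N,\Gamma)$, and $b_x(X_m,u_m)$ and $r_x(X_m,u_m)$ for all $0\le m\le N$.

Item 3 determines all the adjoint values $Y_m$ and $\tilde Y_m$.

**Definition 1.** An *$(\mathcal S,L)$-scheme with $K$ steps* produces controls $u^0,\dots,u^K\in\mathcal K_N$ and outputs $u^K$. Step $k<K$ runs the network with control $u^k$ on a fresh independent copy of $(X_0,\Gamma,W)$, and yields observations $O_n^k$. Each $u_n^k$ is a measurable function of $O_n^0,\dots,O_n^{k-1}$ and of a shared random seed $U$, which is independent of the samples. These functions may depend on the model, $N$ and $K$, but not on $\mu$.

The scheme is *coefficient-based* if it uses the states in item 1 only through the values there of $b$, $r$ and their derivatives.

The minimax error is
$$\mathcal E(\mathcal S,L,K)=\inf_{(\mathcal S,L)\text{-schemes}}\ \sup_{\text{problems satisfying Assumption 1}}\ \mathbb E\|u^K-u^*\|_2^2.$$

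**Remark 1.** We call a scheme *layer-wise* if $S_n=\{n\}$ for all $n$. Gradient descent with (5) or (6) is layer-wise and coefficient-based, with $L=0$. Layer-wise schemes also allow $L$-step formulas for $Z$, arbitrary iterated Brownian integrals and locally learned control variates. They allow momentum, coordinate-wise adaptive step sizes and iterate averaging as well. Mini-batches are covered by letting $K$ count paths. The pattern $S_n=\{n,\dots,N-1\}$ covers every recursion that passes further quantities, computed from the observations, from each layer to the preceding one.

We next define the algorithm that attains (1). Put

$$\zeta_m=\frac{\omega_m}{h\sigma(u_m)},\qquad D_j=(Y_{j+1}-Y_{j+2})(\zeta_j+\zeta_{j+1}),\qquad V_m=\sum_{j=m}^{N-2}D_j,$$

and

$$\widehat H_n=\frac1{|S_n|}\sum_{m\in S_n}\big(Y_{m+1}\zeta_m+V_n-V_m\big),\qquad\hat g_n=b_uY_{n+1}+\sigma\sigma_u\widehat H_n+r_u.\tag{8}$$

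For $m\in S_n$, the difference $V_n-V_m$ involves only those $D_j$ with $j,j+1\in S_n$. Thus $\hat g_n$ is a function of $O_n$. Using partial sums, all the $\hat g_n$ can be computed in $O(N)$ operations.

> **Algorithm 1** (Backpropagation with communication pattern $\mathcal S$).
>
> 1. Choose any $u^0\in\mathcal K_N$ and put $\eta_k=2M/(k+2)$.
> 2. For $k=0,\dots,K-1$, run (4) with control $u^k$ on a fresh sample, compute $\hat g^k$ from (8), and set $u_n^{k+1}=\mathcal P_{\mathcal C}(u_n^k-\eta_k\hat g_n^k)$ for every $n$.
> 3. Return $u^K$.

This is a coefficient-based $(\mathcal S,0)$-scheme.

## 3 Convergence analysis

Assumption 1 is in force throughout this section.

### 3.1 Mean and variance of the sample-wise gradient

For the analysis only, define the discrete counterpart of $p$ by

$$P_N=\Phi_{xx}(X_N,\Gamma),\qquad P_n=(1+hb_x)^2P_{n+1}+h(b_{xx}Y_{n+1}+r_{xx}).\tag{9}$$

By the discrete Gronwall inequality, $|Y_n|+|P_n|\le C$. For $u\in\mathcal K_N$, let $\nabla J^N(u)$ be the step function whose value on $[t_n,t_{n+1})$ is $\mathbb E[b_uY_{n+1}+\sigma\sigma_uP_{n+1}+r_u]$.

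**Lemma 1.** *For $u\in\mathcal K_N$, we have $\mathbb E\hat g=\nabla J^N(u)$ and $\mathbb E\|\hat g\|_2^2\le C\Lambda$.*

*Proof.* The variables $z_m=\sigma(u_m)\omega_m$ are independent centred Gaussians with variances $v_m=h\sigma(u_m)^2$, and $\zeta_m=z_m/v_m$. For fixed $(X_0,\Gamma)$, regard
$$F=h\sum_{m<N}r(X_m,u_m)+\Phi(X_N,\Gamma)$$
as a function of $z$, and write $\partial_m=\partial/\partial z_m$. The chain rule gives $\partial_mF=Y_{m+1}$ and $\partial_m^2F=P_{m+1}$. Differentiating (4) gives $|\partial_jX_m|\le e^M$, and then

$$|Y_m|+|\partial_jY_m|\le C,\qquad|Y_m-Y_{m+1}|+|\partial_j(Y_m-Y_{m+1})|\le Ch.\tag{10}$$

By Gaussian integration by parts,
$$H_{m,j}:=\mathbb E[Y_{m+1}\zeta_j]=\mathbb E[\partial_j\partial_mF].$$
This matrix is symmetric, so
$$\mathbb ED_j=H_{j,j}+H_{j,j+1}-H_{j+1,j}-H_{j+1,j+1}=H_{j,j}-H_{j+1,j+1}.$$
Hence $\mathbb E[V_n-V_m]=H_{n,n}-H_{m,m}$. Every summand in $\widehat H_n$ therefore has mean $H_{n,n}=\mathbb EP_{n+1}$, which proves the first claim.

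Now write $S=S_n=\{\alpha,\dots,\beta\}$. The average of $V_n-V_m$ over $m\in S$ equals $\sum_{j=\alpha}^{\beta-1}c_jD_j$, with deterministic coefficients $|c_j|\le1$. Thus $\widehat H_n=\sum_{m\in S}G_m\zeta_m$, where
$$G_m=\frac{Y_{m+1}}{|S|}+c_{m-1}(Y_m-Y_{m+1})+c_m(Y_{m+1}-Y_{m+2})$$
and the terms with $c_{\alpha-1}$ or $c_\beta$ are omitted. Since $h\le1/|S|$, (10) gives $|G_m|+|\partial_jG_m|\le C/|S|$.

The isometry for the Gaussian divergence [19, Section 1.3], which follows from two integrations by parts, states that
$$\mathbb E\Big(\sum_{m\in S}(G_m\zeta_m-\partial_mG_m)\Big)^2=\sum_{m\in S}\frac{\mathbb EG_m^2}{v_m}+\sum_{j,m\in S}\mathbb E[\partial_jG_m\,\partial_mG_j].$$
The right side is at most $C/(h|S|)+C$, and $|\sum_m\partial_mG_m|\le C$. So $\mathbb E\hat g_n^2\le CN/|S_n|$. Multiplying by $h$ and summing over $n$ proves the second claim. ∎

### 3.2 Error estimate

We first bound the bias, uniformly over all step controls.

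**Lemma 2.** *For $u\in\mathcal K_N$, we have $\|\nabla J(u)-\nabla J^N(u)\|_2\le Ch$.*

*Proof.* For $\chi\in\{b,b_x,b_{xx},r_x,r_{xx}\}$, Itô's formula gives
$$\begin{aligned}\Delta_m(\chi)&:=\int_{t_m}^{t_{m+1}}\big[\chi(x_s,u_m)-\chi(x_{t_m},u_m)\big]\mathrm ds\\&=\int_{t_m}^{t_{m+1}}(t_{m+1}-s)\Big[\big(b\chi_x+\tfrac12\sigma^2\chi_{xx}\big)\mathrm ds+\sigma\chi_x\,\mathrm dW_s\Big].\end{aligned}$$
Put $\Xi=h+\max_\chi\max_{n\le N}|\sum_{m<n}\Delta_m(\chi)|$. The drift terms sum to at most $Ch$, and the martingale has variance at most $CNh^3$. Doob's inequality yields $\mathbb E\Xi\le Ch$. Since
$$x_{t_n}-X_n=\sum_{m<n}\Delta_m(b)+h\sum_{m<n}\big[b(x_{t_m},u_m)-b(X_m,u_m)\big],$$
Gronwall's inequality gives $\max_n|x_{t_n}-X_n|\le C\Xi$.

Let $q$ be one of the processes $1$, $y$, $p$. It is bounded and Lipschitz, so summation by parts gives $|\sum_{m\ge n}q_{t_{m+1}}\Delta_m(\chi)|\le C\Xi$. Consequently,
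$$\Big|\int_{t_n}^1\chi(x_s,u_s)q_s\,\mathrm ds-h\sum_{m=n}^{N-1}\chi(X_m,u_m)q_{t_{m+1}}\Big|\le C\Xi.$$
Insert this in (2) and compare with (4) and (9), using $(1+hb_x)^2=1+2hb_x+O(h^2)$. The errors $E_n=|y_{t_n}-Y_n|+|p_{t_n}-P_n|$ satisfy $E_n\le C\Xi+Ch\sum_{m>n}E_m$. Hence $\max_nE_n\le C\Xi$.

By (3), for $t\in[t_n,t_{n+1})$ the difference $\nabla J(u)(t)-\nabla J^N(u)(t)$ is therefore
$$\mathbb E\big[(b_u(x_t,u_n)-b_u(x_{t_n},u_n))y_t\big]+\mathbb E\big[r_u(x_t,u_n)-r_u(x_{t_n},u_n)\big]+O(h).$$
The second expectation is $O(h)$ by Itô's formula. In the first, conditioning replaces $y_t$ by $\psi(t,x_t,\Gamma)$. Replacing this in turn by $\psi(t,x_{t_n},\Gamma)$ costs at most $C\,\mathbb E|x_t-x_{t_n}|^2\le Ch$. The last factor is bounded and known at time $t_n$, so Itô's formula again gives $O(h)$. ∎

**Theorem 1.** *Under Assumption 1, for every communication pattern and all $N,K\ge1$, Algorithm 1 satisfies*
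$$\mathbb E\|u^K-u^*\|_2^2\le C\Big(\frac\Lambda K+\frac1{N^2}\Big).$$

*Proof.* Let $\bar u\in\mathcal K_N$ be given by the cell averages of $u^*$. Then $\|u^*-\bar u\|_2\le Mh$, and $u^*-\bar u$ is orthogonal to all step functions on the grid. Lemma 2 and Assumption 1(d) give
$$|\langle\nabla J(u^*),u^*-\bar u\rangle|=|\langle\nabla J(u^*)-\nabla J^N(\bar u),u^*-\bar u\rangle|\le Ch^2.$$
For $u\in\mathcal K_N$, optimality gives $\langle\nabla J(u^*),u-u^*\rangle\ge0$, so $\langle\nabla J(u^*),u-\bar u\rangle\ge-Ch^2$. Also, $\nabla J^N(u)$ differs from $\nabla J(u)-\nabla J(\bar u)+\nabla J(u^*)$ by at most $Ch$ in norm. Therefore
$$\langle\nabla J^N(u),u-\bar u\rangle\ge\frac1M\|u-\bar u\|_2^2-Ch\|u-\bar u\|_2-Ch^2\ge\frac1{2M}\|u-\bar u\|_2^2-Ch^2.$$

Put $e_k=\mathbb E\|u^k-\bar u\|_2^2$. The projection is nonexpansive, so Lemma 1, applied conditionally on $u^k$, yields
$$e_{k+1}\le(1-\eta_k/M)e_k+C\eta_kh^2+C\eta_k^2\Lambda.$$
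With $\eta_k=2M/(k+2)$, this implies
$$(k+1)(k+2)e_{k+1}\le k(k+1)e_k+C(k+1)h^2+C\Lambda.$$
Summing over $k<K$ gives $e_K\le C(h^2+\Lambda/K)$. The theorem follows because $\|u^*-\bar u\|_2\le Mh$. ∎

**Remark 2.** If $S_n=\{n\}$, then $\hat g=g$. Under Assumption 1, the Euler gradient (5) thus already attains the rate $N/K+1/N^2$ of [1].

## 4 Examples and lower bounds

We use the methods of Le Cam and Assouad [18, Chapter 2]. We need the chain rule and convexity for $\mathrm{KL}$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{KL}(f\,\|\,f')\le\int(f-f')^2/f'$ for densities. We also use the two-point inequality

$$\mathbb E_{\mathbb P}\|\hat v-v\|^2+\mathbb E_{\mathbb P'}\|\hat v-v'\|^2\ge\tfrac12\|v-v'\|^2\big(1-\mathrm{TV}(\mathbb P,\mathbb P')\big).\tag{11}$$

It holds for any estimator $\hat v$, as one sees by integrating $\|\hat v-v\|^2+\|\hat v-v'\|^2\ge\frac12\|v-v'\|^2$ against $\min(\mathbb P,\mathbb P')$.

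In both examples below, the forward pass (4) reproduces the SDE exactly at the grid points. The lower bounds are therefore not caused by the forward discretization.

### 4.1 The loss of information in the $Z$ term

**Example 1.** Let $0<\kappa\le1$ and take
$$\mathcal C=[1,2],\quad b=0,\quad\sigma(u)=\sqrt u,\quad r(x,u)=\tfrac12\big(u-\tfrac32\big)^2,\quad\Phi(x,\gamma)=\frac{1-\cos(\kappa(x-\gamma))}\kappa.$$
For $|\theta|\le\frac12$ and $R\ge0$, the data are
$$X_0\sim\mathcal N(0,R^2),\qquad\Gamma=X_0-\xi/\kappa,$$
where $\xi$ is independent of $X_0$ and has density $(1+\theta\cos\xi)/(2\pi)$ on $[-\pi,\pi)$. Only $\theta$ is unknown.

We have $\mathbb E\cos\xi=\theta/2$, and $x_1-X_0$ is a centred Gaussian with variance $\int_0^1u$. Hence
$$J(u)=\tfrac12\big\|u-\tfrac32\big\|_2^2+\frac1\kappa-\frac\theta{2\kappa}e^{-\frac{\kappa^2}2\int_0^1u},\qquad\nabla J(u)=u-\tfrac32+\frac{\theta\kappa}4e^{-\frac{\kappa^2}2\int_0^1u}.$$
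The last term of $\nabla J$ is bounded by $\frac18$ and is $\frac1{16}$-Lipschitz in $u$. So Assumption 1 holds, and $u^*$ is the constant $w(\theta)\in[1,2]$ that solves
$$\theta=\frac4\kappa\Big(\frac32-w\Big)e^{\kappa^2w/2}.$$
On $[1,2]$, the derivative of the right side is bounded in absolute value by $5e/\kappa<14/\kappa$. Therefore

$$|w(\theta)-w(\theta')|\ge\frac\kappa{14}|\theta-\theta'|.\tag{12}$$

In this example all adjoint values are equal to
$$Y=\sin\big(\kappa(X_N-X_0)+\xi\big).$$
Fix a layer $n$ and write $S=S_n=\{\alpha,\dots,\beta\}$. Let $\mathsf W$ be the family of Brownian paths in item 2 of $O_n$. For $u\in\mathcal K_N$, split $X_N-X_0=A+A'+A''$, where
$$A=\sum_{m\in S}\sqrt{u_m}\,\omega_m,\qquad A'=\sum_{m\in S_n^L\setminus S}\sqrt{u_m}\,\omega_m,\qquad A''=\sum_{m\notin S_n^L}\sqrt{u_m}\,\omega_m.$$
Then $A''$ is independent of $\mathsf W$, and

$$\mathbb EA^2\le2h|S|,\qquad\mathbb EA'^2\le4hL,\qquad v'':=\mathbb EA''^2\le2.\tag{13}$$

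Let $\nu$ be the law of the sine of a uniform angle. It has mean $0$ and second moment $\frac12$.

**Lemma 3.** *For fixed $u\in\mathcal K_N$, the conditional law of $Y$ given $\mathsf W$ has density*
$$1+\theta\,y\,e^{-\kappa^2v''/2}\sin\big(\kappa(A+A')\big)$$
*with respect to $\nu(\mathrm dy)$.*

*Proof.* Put $a=\kappa(A+A')$. Average over $A''$ with $\mathsf W$ fixed. The angle $\varphi=a+\kappa A''+\xi$, taken modulo $2\pi$, then has density
$$\frac1{2\pi}\Big[1+\theta e^{-\kappa^2v''/2}(\cos\varphi\cos a+\sin\varphi\sin a)\Big].$$
The reflection $\varphi\mapsto\pi-\varphi$ preserves $Y=\sin\varphi$ and changes the sign of $\cos\varphi$. So the cosine term does not contribute to the law of $Y$. ∎

In particular, $Y$ has law $\nu$ for every $\theta$ and every control. The parameter appears only in the dependence between $Y$ and the noise, and layer $n$ sees only part of the noise.

Fix an $(\mathcal S,L)$-scheme with $K$ steps, and choose

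$$\ell=\max_m|S_m|,\qquad\kappa=\ell^{-1/4},\qquad R^2=100K,\qquad\delta^2=\min\Big\{\frac14,\ \frac N{800(L+1)K\kappa^2}\Big\}.\tag{14}$$

Let $o^k=(X_\alpha^k,\mathsf W^k,Y^k)$. We claim that the controls $(u_m^k)_{m\in S}$ are functions of $(U,o^0,\dots,o^{k-1})$, and that these functions do not depend on $\theta$. Indeed, by (7), $O_m^k$ is part of $O_n^k$ for every $m\in S$. Moreover, $O_n^k$ is determined by $o^k$ and $(u_m^k)_{m\in S}$, because $b_x=r_x=0$ and $X_{m+1}=X_m+\sqrt{u_m}\,\omega_m$. The claim follows by induction on $k$.

Let $\mathbb P_\theta$ be the law of $(U,o^0,\dots,o^{K-1})$. Layers outside $S$ may know much more about $\theta$ than layer $n$ does, and they may try to signal it through their controls. To bound this effect, we compare $\mathbb P_\theta$ with an experiment in which those layers play no part.

**Lemma 4.** *If $|\theta|,|\theta'|\le\delta$ and $|\theta-\theta'|\le\delta|S_n|^{-1/2}$, then $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le3/10$.*

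*Proof.* We first treat a single step. For fixed $u\in\mathcal K_N$, let $\mathsf P_{\theta,u}$ be the law of $(X_\alpha,\mathsf W,Y)$. Define a reference law $\mathsf Q_{\theta,u}$ as follows. The paths $\mathsf W$ are Brownian. Given $\mathsf W$, the variable $Y$ has $\nu$-density $1+\theta y\sin(\kappa A)$, which is at least $\frac12$. Finally, $X_\alpha\sim\mathcal N(0,R^2)$ is independent of $(\mathsf W,Y)$. This law depends on $u$ only through $(u_m)_{m\in S}$.

Since $v''\le2$,
$$\big|e^{-\kappa^2v''/2}\sin(\kappa(A+A'))-\sin(\kappa A)\big|\le\kappa|A'|+\kappa^3|A|.$$
By Lemma 3, (13) and $\kappa^4|S|\le1$, the divergence between the two laws of $(\mathsf W,Y)$ is at most
$$\theta^2\,\mathbb E\big(\kappa|A'|+\kappa^3|A|\big)^2\le2\delta^2\big(4\kappa^2hL+2\kappa^6h|S|\big)\le8\delta^2\kappa^2h(L+1).$$

In the true experiment, $(\mathsf W,Y)$ is a function of $(W,\xi)$. Given $(W,\xi)$, the state $X_\alpha$ is Gaussian with variance $R^2$ and mean $\sum_{m<\alpha}\sqrt{u_m}\,\omega_m$. The second moment of this mean is at most $2$. By convexity, the conditional law of $X_\alpha$ given $(\mathsf W,Y)$ has expected divergence at most $R^{-2}$ from $\mathcal N(0,R^2)$. The chain rule and (14) give, uniformly in $u$,

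$$\mathrm{KL}(\mathsf P_{\theta,u}\,\|\,\mathsf Q_{\theta,u})\le R^{-2}+8\delta^2\kappa^2h(L+1)\le\frac1{50K}.\tag{15}$$

Comparing the two reference densities in the same way gives

$$\mathrm{KL}(\mathsf Q_{\theta,u}\,\|\,\mathsf Q_{\theta',u})\le(\theta-\theta')^2\kappa^2\,\mathbb EA^2\le2\delta^2\kappa^2h\le\frac1{50K}.\tag{16}$$

We now pass to $K$ steps. Define $\mathbb Q_\theta$ by drawing $U$ and then drawing each $o^k$ from $\mathsf Q_{\theta,u^k}$. Here $(u_m^k)_{m\in S}$ is computed from $(U,o^0,\dots,o^{k-1})$ by the functions found above.

In the true experiment, the law of $o^k$ given the past of *all* layers is $\mathsf P_{\theta,u^k}$. Its law given only $(U,o^0,\dots,o^{k-1})$ is thus a mixture of laws $\mathsf P_{\theta,u}$ over controls that agree on $S$. All these controls have the same reference law. By convexity, (15) holds for the mixture as well.

The chain rule now gives $\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q_\theta)\le1/50$, and likewise for $\theta'$. By (16), it also gives $\mathrm{KL}(\mathbb Q_\theta\,\|\,\mathbb Q_{\theta'})\le1/50$. Pinsker's inequality bounds each of the three corresponding total variation distances by $1/10$. The triangle inequality completes the proof. ∎

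**Theorem 2.** *Let $N,K\ge1$ and $L\ge0$. Let $\mathcal S$ be a communication pattern and $\ell=\max_n|S_n|$. For every $(\mathcal S,L)$-scheme there is a problem in Example 1, with $\kappa=\ell^{-1/4}$ and $X_0\sim\mathcal N(0,100K)$, on which*
$$\mathbb E\|u^K-u^*\|_2^2\ge\frac{c\,\Lambda}{(L+1)K+N\sqrt\ell}.$$
*If the scheme is coefficient-based, the same holds with $X_0=0$.*

*Proof.* Use the parameters (14). Put $\mathcal R_n(\theta)=\mathbb E_\theta|u_n^K-w(\theta)|^2$ and $\varepsilon_n=\delta|S_n|^{-1/2}\le\delta$. The output $u_n^K$ is a function of $(U,o^0,\dots,o^{K-1})$. For $\theta\in[-\delta,0]$, Lemma 4, (11) and (12) therefore give
$$\mathcal R_n(\theta)+\mathcal R_n(\theta+\varepsilon_n)\ge\frac14\Big(\frac{\kappa\varepsilon_n}{14}\Big)^2.$$
Integrating over $\theta\in[-\delta,0]$ yields
$$\frac1{2\delta}\int_{-\delta}^\delta\mathcal R_n(\theta)\,\mathrm d\theta\ge\frac{\kappa^2\delta^2}{3136\,|S_n|}.$$
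The interval $[-\delta,\delta]$ is the same for every layer. We may thus multiply by $h$ and sum over $n$, which gives
$$\frac1{2\delta}\int_{-\delta}^\delta\mathbb E_\theta\|u^K-u^*\|_2^2\,\mathrm d\theta\ge\frac{\kappa^2\delta^2\Lambda}{3136\,N}=\frac\Lambda{3136}\min\Big\{\frac1{4N\sqrt\ell},\ \frac1{800(L+1)K}\Big\}.$$
This proves the first claim.

For the second claim, note that $b$ and $r$ do not depend on $x$, and $Y$ does not depend on $X_0$. A coefficient-based scheme therefore produces controls with the same law for every $R$. Since $u^*$ does not depend on $R$ either, we may take $R=0$. ∎

For layer-wise schemes $\ell=\kappa=1$. The bound is then $cN/((L+1)K+N)$, and it comes from a single fixed model with loss $1-\cos(x-\gamma)$.

### 4.2 Arbitrary optimizers with the sample-wise gradient

A *gradient method with $K$ steps* chooses each $u^k\in\mathcal K_N$ as a measurable function of a random seed and of the complete gradient vectors from earlier steps. These vectors are computed on fresh samples, either all by (5) or all by (6). The output $\hat u\in L^2(0,1)$ is any measurable function of the seed and the $K$ vectors. The method may know $\mathcal C,b,\sigma,\Phi$ and $\mu$, but it learns about $r$ only from the gradients. It may combine the layers in any way.

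**Example 2.** For an integer $d\ge1$ and $0\le j<d$, put
$$I_j=\Big[\frac jd,\frac{j+1}d\Big],\qquad\tau_j(t)=\tfrac12\operatorname{dist}(t,\mathbb R\setminus I_j).$$
For $a\in\{0,1\}^d$, take $\mathcal C=[1,2]$, $X_0=\Gamma=0$ and
$$b(x,u)=\sigma(u)=u,\qquad\Phi(x,\gamma)=x,\qquad r(x,u)=x+\rho_a(u),$$
where $\rho_a(1)=0$ and $\rho_a'(u)=u-3+\sum_ja_j\tau_j(u-1)$.

Here $J(u)=\int_0^1[\rho_a(u_t)+(2-t)u_t]\,\mathrm dt$, so
$$\nabla J(u)(t)=T_a(u_t-1)-t,\qquad T_a(v):=v+\sum_ja_j\tau_j(v).$$
The map $T_a$ has slopes in $[\frac12,\frac32]$ and maps each $I_j$ onto itself. The optimal control is therefore $u_a^*=1+T_a^{-1}$, which is $2$-Lipschitz, and Assumption 1 holds.

**Theorem 3.** *For all $N,K\ge1$ and every gradient method with $K$ steps, there is a problem in Example 2 on which*
$$\mathbb E\|\hat u-u^*\|_2^2\ge\frac{K^{-2/3}}{2000}.$$

*Proof.* Take $d=\lceil K^{1/3}\rceil$. Let $a^{(j)}$ be $a$ with its $j$th entry flipped.

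On $I_j$, the control $u_a^*$ depends only on $a_j$. If $a_j=0$, it equals $1+t$. If $a_j=1$, it equals $1+v$, where $v+\tau_j(v)=t$. In the second case $\tau_j(t)\le\tau_j(v)+\frac12(t-v)=\frac32(t-v)$. Hence

$$\|u_a^*-u_{a^{(j)}}^*\|_{L^2(I_j)}^2\ge\frac49\int_{I_j}\tau_j^2=\frac1{108\,d^3}.\tag{17}$$

In this example $Y_n=\tilde Y_n=2-t_n$, so
$$g_n=\rho_a'(u_n)+(2-t_{n+1})\Big(1+\frac{\omega_n}h\Big),\qquad\tilde g_n=\rho_a'(u_n)+(2-t_n)\Big(1+\frac{2\tilde\omega_n}h\Big).$$
In either case the entries are independent Gaussians. Their variances are at least $N$ and do not depend on $a$.

Let $\mathbb P_a$ be the law of the seed and all $K$ gradient vectors. We have $\sum_j\tau_j^2\le1/(16d^2)$ pointwise, so the chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_{a^{(j)}})\le\sum_{k<K}\sum_{n<N}\frac{\mathbb E_a\sum_j\tau_j(u_n^k-1)^2}{2N}\le\frac K{32d^2}\le\frac d{32}.$$
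By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_a,\mathbb P_{a^{(j)}})$ over $j$ is at most $1/8$.

Apply (11) in $L^2(I_j)$, use (17), sum over $j$ and average over $a$. The result is
$$2^{-d}\sum_a\mathbb E_a\|\hat u-u_a^*\|_2^2\ge\frac14\cdot\frac1{108\,d^3}\cdot\frac{7d}8=\frac7{3456\,d^2}.$$
The claim follows from $d\le2K^{1/3}$. ∎

Thus every gradient method needs at least order $N^3$ steps to guarantee mean square error $O(N^{-2})$.

### 4.3 The optimal number of training steps

Combining the preceding results gives the rate (1).

**Theorem 4.** *For all $N,K\ge1$, $L\ge0$ and every communication pattern $\mathcal S$, with $\ell=\max_n|S_n|$,*
$$c\Big(\frac\Lambda{(L+1)K+N\sqrt\ell}+\frac1{N^2}\Big)\le\mathcal E(\mathcal S,L,K)\le C\Big(\frac\Lambda K+\frac1{N^2}\Big).$$
*In particular, for fixed $L$ and $K\ge N\sqrt\ell$, the minimax error has order $\Lambda/K+N^{-2}$. The same bounds hold for the minimax error of coefficient-based schemes over the problems that satisfy Assumption 1 with $X_0=0$.*

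*Proof.* The upper bound is Theorem 1, and the first term of the lower bound is Theorem 2. For the second term, take $a=0$ in Example 2. Then $u^*(t)=1+t$, whose squared distance from $\mathcal K_N$ is $1/(12N^2)$. The larger of the two lower bounds is at least half their sum. ∎

**Corollary 1.** *Fix $L$ and a number $C_1\ge2C$, with $C$ as in Theorem 4. Let $K^*$ be the least $K$ for which $\mathcal E(\mathcal S,L,K)\le C_1/N^2$. For all sufficiently large $N$, uniformly in $\mathcal S$,*
$$\frac c{2C_1(L+1)}\,\Lambda N^2\le K^*\le\lceil\Lambda N^2\rceil.$$

*Proof.* The upper bound follows directly from Theorem 4. The same theorem gives $(L+1)K^*+N\sqrt\ell\ge c\Lambda N^2/C_1$. Since $\ell\le N$ and $\Lambda\ge1$, the term $N\sqrt\ell$ is at most half of the right side for large $N$. ∎

This proves the table in Section 1. For its second row, note that each block contributes exactly $1$ to $\Lambda$, whatever its length.

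**Remark 3.** Two restrictions in Theorem 2 matter.

First, the schemes do not see the label, the value of the loss or its second derivative. If second derivatives are propagated, as in [13], the bounded variable $P_{n+1}$ can replace $\widehat H_n$. The proof of Theorem 1 then gives $C(1/K+N^{-2})$ with a purely backward recursion.

Second, for schemes that are not coefficient-based, Example 1 needs a large input variance. With $X_0=0$, the correlation between $Y$ and $X_n$ carries information about $\theta$. We have not determined the minimax rate of such schemes under a uniform bound on $\mathbb EX_0^2$.
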